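# Guarding a Convex Region against a Hidden Evader with Line-of-Sight Sensing Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** One pursuer protects a convex polygon from one slower evader in a planar environment with polygonal obstacles. The obstacles block sight as well as motion, and the pursuer knows only that the evader starts at one of finitely many given points. We prove that no algorithm decides whether the pursuer can guarantee to win. For every rational speed ratio above one and every capture radius, including zero, this holds in a single fixed environment with rational vertices. The only input is one rational number, which positions two of the possible starting points. In a second environment the pursuer has a winning strategy, but no winning strategy follows a computable path. The proof uses the fact that a small extra step by the pursuer moves a distant shadow boundary a long way. This effect lets a patrol store real numbers in its timing, and the threat of an unseen attack forces the patrol to compute with them.

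## I. Introduction

*Problem motivation and description:* The basic task in a reach-avoid game is to compute the winning region, that is, the initial conditions from which the pursuers can keep every evader out of a goal. Yan, Mi, Duan, Chen and Ji [1] took up this task for faster pursuers, a convex goal and general polygonal obstacles. They obtained three sufficient conditions for pursuit winning and one for evasion winning. In their model a capture needs an unobstructed line of sight, but positions are observed through obstacles. They list games with limited visibility among their directions for future work.

We study their game when a pursuer observes an evader only along an unobstructed line. We show that the winning region is then not computable, already for the one-on-one subgame on which multiplayer task allocation is built.

*Literature review:* With full information and no obstacles, Isaacs' dominance regions [2] decide the game for faster pursuers and a convex goal; see [3], [4] for recent accounts. With obstacles, one can use Hamilton–Jacobi grids [5] or shortest-path dominance regions [6]. The latter cannot always be enforced without anticipation [7].

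Visibility-based search was introduced by Suzuki and Yamashita [8]. Against an arbitrarily fast evader the information state is combinatorial, and Guibas et al. [9] gave a complete algorithm for one searcher. The closest model to ours is that of Tovar and LaValle [10], who bound both speeds and describe the resulting continuous information states. We know of no earlier undecidability result for such a model.

Reif and Tate [11] proved exponential-time hardness for pursuit among polyhedral obstacles in three dimensions. Ibragimov, Khoussainov and Pauly [12] obtained undecidability by placing a computation in the players' dynamics. Here both players have simple motion, and the computation is carried by a finite polygon.

Several ingredients have precedents. Patrolling with fixed revisit deadlines is PSPACE-complete [13]. Clocks that run at different rates make timed automata undecidable [14]. Comparing two streams of digits goes back to Post [15], and undecidability of planning without observations is known for Markov decision processes [16]. The difficulty specific to guarding is that an evader imposes only deadlines. Arriving early is never penalized, so the equality tests of [14] are not directly available.

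*Contributions:* All results concern guaranteed winning against an evader whose starting point is known to lie in a finite set. They hold for every rational speed ratio $\alpha>1$ and every capture radius $r\ge0$.

1. We realize a class of scheduling problems with real-valued timing as one-on-one reach-avoid games with line-of-sight sensing (Theorems 1 and 2).
2. We construct one environment and a one-parameter family of starting sets whose rational winning parameters do not form a recursively enumerable set (Theorem 3). Thus every algorithmically verifiable sufficient condition for pursuit winning misses infinitely many winning instances.
3. We construct an instance that the pursuer wins, but only by following a noncomputable path (Theorem 4).
4. Both conclusions also hold when the pursuer needs only to see the evader before it reaches the goal (Corollary 1).

*Paper organization:* Section II states the problem, and Section III encodes computations as schedules. Section IV builds the environment. Sections V and VI treat evasion winning and pursuit winning. Section VII proves the main results, and Section VIII concludes.

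*Notation:* The two coordinates of a point are its *abscissa* and *height*, and $\|\cdot\|$ is the Euclidean norm. Table 1 lists the main symbols.

**Table 1. Notation**

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $u=1/\alpha$ | evader speed | $S$ | possible evader starts |
| $a_n$ | vertex of the $n$th visit | $z_n$ | extra time spent in that visit |
| $q$ | number of phases | $T$ | nominal time per visit |
| $N_j$ | blind set of threat $j$ | $\ell_j$ | running time of threat $j$ |

## II. Problem Statement

### A. Reach-avoid games with line-of-sight sensing

The geometry and the capture rule are those of [1]. An *environment* consists of a closed polygon, finitely many open simple polygonal obstacles in it with disjoint closures, and a convex polygon $\Omega_{\rm goal}$ in the remaining free space $\Omega_{\rm free}$. Two points *see* each other if the segment between them lies in $\Omega_{\rm free}$.

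A pursuer $P$ and an evader $E$ move along Lipschitz paths $\mathbf x_P,\mathbf x_E$ in $\Omega_{\rm free}$. We normalize their maximum speeds to $1$ and $u=1/\alpha<1$. The evader is captured when the players see each other and are at distance at most $r$.

The pursuer knows the environment, the speeds, its own position and a finite set $S$ containing $\mathbf x_E(0)$. It observes $\mathbf x_E(t)$ exactly when it sees that point.

**Definition 1 (Pursuit winning).** A pursuit strategy consists of a *search path*, followed until $E$ is first seen, and a rule for continuing that uses only past and current observations. It *wins* if every evader starting in $S$ either is captured before reaching $\Omega_{\rm goal}$ or never reaches it.

**Remark 1.** The results do not depend on finer details of the continuation rule. Our evasion argument allows $P$ to know the whole evader path after the first sighting. Our pursuit strategy uses only observed positions.

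### B. Problems of interest

We ask whether an algorithm can decide if a winning strategy exists, and whether a winning strategy can always be executed by a computer. For the second question, a path is *computable* if an algorithm approximates its position at any rational time to any requested accuracy.

## III. Patrol Schedules

This section contains no geometry. It defines a timing problem and shows that the problem can express arbitrary computations.

### A. Schedule systems

**Definition 2 (Schedule system).** A *skeleton* consists of:

1. an even integer $q\ge4$ and a finite directed graph with vertex set $A$;
2. a *phase* map from $A$ onto $\mathbb Z/q\mathbb Z$ that increases by one along every arc;
3. a start vertex $a^*$ of phase $1$;
4. finitely many *rules* $(a,k,c)$, with $a\in A$, $1\le k\le q-2$ and $c\in\mathbb Z$.

A *schedule system* is a skeleton with a rational *gain* $g(a)>0$ at each vertex. An *input* is a rational vector $\theta\in[-q,q]^{q-1}$.

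**Definition 3 (Schedule).** A *schedule* for $\theta$ is an infinite walk $a_1=a^*,a_2,\dots$ together with reals $z_n\ge-4$ such that

$$g(a_n)z_n\ge z_{n+1}+\dots+z_{n+k}+c\quad\text{for every }n\text{ and every rule }(a_n,k,c),\tag{1}$$

$$z_1+\dots+z_k\le\theta_k\quad\text{for }1\le k\le q-1.\tag{2}$$

It is *regular* if $|z_n|\le1$ for all $n$.

One can read $z_n$ as extra time spent during the $n$th visit. By (1), this time pays, at rate $g(a_n)$, for the extra time spent during the next $k$ visits.

### B. Encoding computations

**Definition 4 (Queue machine).** A *queue machine* has finitely many states, an alphabet $\{0,\dots,m-1\}$ and finitely many *moves*, one of which is designated first. Each move specifies an old state, a new state, two written symbols, one read symbol and one external symbol.

A *chain* is an infinite sequence of moves with matching states that begins with the first move. It determines a written stream, a read stream and an external stream. A *run* is a chain whose written and read streams are equal.

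The next lemma restates standard facts in this form.

**Lemma 1 (Universal queue machines).**

1. For some queue machine, the set of eventually zero streams that occur as external streams of runs is not recursively enumerable.
2. Some queue machine has a run but no computable run.

*Proof.* Consider a deterministic finite control with a queue. At each step it removes the front symbol and appends one or two symbols. Such devices simulate Turing machines by storing the tape in the queue and performing one Turing step per revolution [17]. Let the device also receive one external symbol per step.

Introduce a new blank symbol, and pad every one-symbol append with a blank. On removing a blank, the device appends two blanks and keeps its state, whatever the external symbol. The first move reads a blank, has external symbol $0$, and writes a blank followed by a marker. Halting states have no moves.

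For $n\ge2$, the $n$th written symbol is produced by move $\lceil n/2\rceil<n$. Hence the runs are exactly the nonhalting executions of the device.

For the first statement, the device begins by loading a word. Each time it removes the marker, it appends the external symbol and the marker, and it copies all other symbols. When the external symbol received at the marker is $0$, it starts a universal machine on the loaded word. Given a word over the nonzero symbols, we can compute an eventually zero stream that loads it. This stream has a run exactly when the universal machine does not halt on the word.

For the second statement, take two disjoint recursively enumerable sets that no computable set separates [18]. The device takes bits $\beta_1,\beta_2,\dots$ from the external stream while it enumerates both sets. It halts on finding $\beta_i=0$ with $i$ in the first set, or $\beta_i=1$ with $i$ in the second. Runs exist, and each run computes a separating set. ∎

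For $q=32$, let $\theta^\circ$ be the input with $\theta_2=0$ and all other entries equal to $q$. For rational $\eta\in[0,1]$, let $\theta(\eta)$ agree with $\theta^\circ$ except that $\theta_{15}=\eta$ and $\theta_{17}=-\eta$.

**Lemma 2 (Runs and schedules).** Every queue machine has a skeleton with $q=32$ with the following property. For every integer $B\ge\max\{4m,34\}$, there are gains in $\{B-1,B\}$ such that:

1. A run with external stream $\zeta$ gives a regular schedule for $\theta^\circ$. It also gives one for $\theta(\eta)$ if $\eta=\sum_n\zeta_nB^{-n}$.
2. The walk of any schedule for $\theta^\circ$ spells out a run, and $z_n\ge-1$ for all $n$. For a schedule for $\theta(\eta)$, the external stream of this run satisfies $\sum_n\zeta_nB^{-n}=\eta$.

*Proof.* Represent each move by a path of sixteen vertices, divided into four *blocks* of four. The blocks have types $X,X,Y,Z$. They carry, in order, the two written symbols, the read symbol and the external symbol.

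Take two copies of each path, for odd and even positions in a chain. Join the end of a path to the beginning of every opposite-parity path whose move may follow. Precede the odd copy of the first move by two new vertices $a^*,a^{**}$. Infinite walks from $a^*$ now correspond to chains, and the $n$th vertex has phase $n\bmod32$.

Fix such a walk. The *value* of a block is the number whose base-$B$ digits after the point are the symbols of that block and of all later blocks of its type. Values lie in $[0,1]$. If a block has symbol $d$ and value $V$, and the next block of its type has value $V'$, then

$$BV=d+V'.\tag{3}$$

Each vertex of the block receives one rule. The table gives its gain, the vertex at which the sum in (1) ends, and its constant. It also defines reference values $\bar z_n$ for $n\ge3$.

| Position | Gain | Sum ends, in the next block of this type, at | $c$ | $\bar z$ | Sum of the $\bar z$ in (1) |
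|---|---|---|---|---|---|
| 1 | $B-1$ | position 1 | $d$ | $V$ | $-V+V'$ |
| 2 | $B$ | position 3 | $-d$ | $-V$ | $-V'$ |
| 3 | $B-1$ | position 3 | $-d$ | $-V$ | $V-V'$ |
| 4 | $B$ | position 1 | $d$ | $V$ | $V'$ |

The length $k$ of each sum depends only on the vertex and lies between $1$ and $17$. The last column follows because the partial sums of $\bar z$ within a block are $V,0,-V,0$. By (3), the reference values satisfy all these rules with equality.

Give $a^*$ gain $B-1$ and rules with $c=0$ and $k=2,10$. Give $a^{**}$ gain $B$ and rules with $c=0$ and $k=3,11$. These sums end in the first blocks of types $X$ and $Y$, at position 1 for $a^*$ and at position 3 for $a^{**}$.

Let $X,Y,Z$ denote the values of the first blocks of the three types. All digits are at most $B-2$, so expansions are unique. Thus the chain is a run exactly when $X=Y$.

For the first statement, take $z_1=X/B$, $z_2=-X/B$, and $z_n=\bar z_n$ for $n\ge3$. Every rule holds with equality. The partial sums through steps $2$, $15$ and $17$ are $0$, $Z$ and $-Z$, so (2) holds.

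For the second statement, consider any schedule and put

$$\Delta=\sup_{n\ge3}\max\{\bar z_n-z_n,0\}\le5.$$

Subtracting (1) from the equality for $\bar z$ gives $(B-1)\Delta\le17\Delta$. Hence $\Delta=0$, that is, $z_n\ge\bar z_n$ for all $n\ge3$. The four remaining rules then give

$$Bz_2\ge-\min\{X,Y\},\qquad (B-1)z_1\ge z_2+\max\{X,Y\}.$$

It follows that $z_n\ge-1$ for all $n$, and that

$$(B-1)(z_1+z_2)\ge|X-Y|.$$

Since $\theta_2=0$, we obtain $X=Y$ and $z_1+z_2=0$. For the input $\theta(\eta)$, the constraints at steps $15$ and $17$ give $Z\le\eta$ and $-Z\le-\eta$. ∎

## IV. A Polygonal Environment for a Schedule System

Each vertex of the system becomes a *booth*, from which $P$ looks through slits at distant rooms. In each room an evader may run from a hideout to an exit. By stepping deeper into a booth, $P$ sees more of that route and can stay away longer.

### A. Threats and constants

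Fix a skeleton and a rational $\alpha>1$. A *threat* $j$ has a *blind set* $N_j\subset A$ and an integer $k_j$. We use the following threats, numbered $1,\dots,J$.

| Threat | Blind set $N_j$ | $k_j$ |
|---|---|---|
| One for each phase | vertices of all other phases | $q-1$ |
| One for each pair $a,a'$ of successive phases with no arc $a\to a'$ | $\{a,a'\}$ | $1$ |
| One *start threat* | vertices of phase $1$ other than $a^*$ | $1$ |
| One for each rule $(a,k,c)$ | vertices of the $k$ phases after that of $a$ | $k$ |

In the last row, $a$ is called the *owner* of the threat.

Put $\omega=100\lceil\alpha\rceil$ and $w=10\omega J$. Assign distinct nonzero multiples $p_a$ of $3w$ to the vertices, positive for odd phases and negative for even phases. Let $p^*=\max_a|p_a|$, and let $c^*$ bound the absolute values of the rule constants. Define

$$U=100q\lceil p^*+\alpha+c^*\rceil,\qquad T=2U+6,\qquad T^-=2U-2p^*,$$

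$$L_a=U-|p_a|,\qquad R=3qT,\qquad \ell_j=(k_j+\tfrac54)T.$$

These choices give

$$(q+1)(T-T^-)\le T/50,\qquad q+\alpha\le T/100.\tag{4}$$

None of these constants depends on the gains. Now put

$$G_a=2g(a)+1,\qquad K_a=uG_a,\qquad K=\min_aK_a.$$

Throughout Sections IV–VI we assume

$$K\ge100qT,\qquad K_a\le2K\ \text{ for all }a,\qquad r\le1.\tag{5}$$

For $a\notin N_j$, define a threshold $e_{aj}$. If $j$ belongs to a rule $(a,k,c)$ with owner $a$, define it by

$$G_a(3-e_{aj})=(k+1)T-2-c,\tag{6}$$

so that $2\le e_{aj}\le3$. In all other cases put $e_{aj}=1$. Finally, let

$$b_j=\omega jK,\qquad h_j=b_j-u\ell_j,\qquad \xi_{aj}=\frac{b_j+K_a(p_a+e_{aj})}{K_a+1},\qquad y_a=L_a+\frac{H-L_a}{K_a+1}.$$

The integer $H$ is chosen last and is sufficiently large in terms of all the other constants. Choose a rational $\Lambda$ such that $\lambda=\sqrt2\,\Lambda$ satisfies

$$H+4\alpha K\le(\alpha-1)\lambda\le H+5\alpha K.\tag{7}$$

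### B. Free space and initial conditions

The free space is the union of the following closed convex polygons, listed from bottom to top.

| Piece | Polygon |
|---|---|
| Trunk | $[-p^*-1,p^*+1]\times[-1,0]$ |
| Branch $a$ | parallelogram with top $[p_a-1,p_a]\times\{L_a\}$; its bottom is $[p_a-1,p_a]\times\{0\}$ if $p_a<0$, and $[p_a,p_a+1]\times\{0\}$ if $p_a>0$ |
| Booth $a$ | $[p_a-1,p_a+4]\times[L_a,R]$ |
| Lower cell $a$ | $[p_a-w,p_a+w]\times[R,y_a]$ |
| Slit $(a,j)$, for $a\notin N_j$ | trapezoid with bottom $[\xi_{aj},\xi_{aj}+5]\times\{y_a\}$ and top $[\xi_{aj}-1,\xi_{aj}+6]\times\{y_a+1\}$ |
| Upper cell $a$ | $[p_a-w,p_a+w]\times[y_a+1,H/K]$ |
| Hall | $[-2b_J,2b_J]\times[H/K,H/100]$ |
| Room $j$ | points $(x,y)$ with $H/100\le y\le H$ and $\lvert x-b_jy/H\rvert\le40Ky/H$ |
| Hideout $j$ | parallelogram spanned by the mouth $[h_j,h_j+1]\times\{H\}$ and the vector $(-2,1)$ |
| Exit $j$ | parallelogram spanned by the mouth $[b_j,b_j+1]\times\{H\}$ and the vector $(-\Lambda,\Lambda)$ |
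| $\Omega_{\rm goal}$ | $[-\Lambda,2b_J-\Lambda]\times[H+\Lambda,H+\Lambda+1]$ |

By (5),

$$p_a+30\le\xi_{aj}\le p_a+2\omega J-5,$$

and for fixed $a$ the numbers $\xi_{aj}$ differ by at least $30$. Pieces of the same kind are therefore disjoint, as are hideouts and exits. Pieces that meet do so along a segment of positive length. The union is a polygon with holes whose closures are disjoint, and these holes are the obstacles. All vertices are rational.

The *base* is the union of the trunk, branches and booths. The *depth* of a point of booth $a$ is its abscissa minus $p_a$, and the bottom side of the booth is its *floor*. We also use the rectangle

$$Q_j=[b_j-K/2,b_j+K/2]\times[H-K/2,H],$$

which lies in room $j$ and contains both mouths.

The pursuer starts at the origin. Given an input $\theta$, put $\theta_0=0$ and

$$d_k=kT+U+1+\theta_k\qquad(0\le k\le q-1).$$

The set $S(\theta)$ consists of:

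1. the point $(h_j-2u/3,\ H+u/3)$ on the left side of hideout $j$, for every $j$;
2. the point $(b_j-ud_k,H)$, where $j$ is the threat of phase $k+1$, for each $k$;
3. the point $(b_j-ud_0,H)$, where $j$ is the start threat.

Points of the last two kinds are *wall starts*. Each lies between $(h_j,H)$ and $(b_j,H)$. The input affects only the wall starts.

### C. Visibility and travel times

**Lemma 3 (Visibility).**

1. Suppose a point of the base sees $(b_j-u\sigma,H)$, where $0\le\sigma\le\ell_j$. Then it lies in a booth $a\notin N_j$, and its depth $\delta$ satisfies $G_a(\delta-e_{aj})\ge\sigma$.
2. Let $a\notin N_j$ and $1\le\delta\le7/2$. The floor point of booth $a$ at depth $\delta$ sees every point of $Q_j$ with abscissa at least $b_j-K_a(\delta-e_{aj})$.
3. Apart from their lower endpoints, the left sides of hideouts and exits cannot be seen from heights at most $H/2$.

*Proof.* The line through $(p_a+x,L_a)$ and $(\xi_{aj}+v,y_a)$ reaches height $H$ at abscissa

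$$b_j-K_a(x-e_{aj})+(K_a+1)v.\tag{8}$$

All sight lines considered below have horizontal displacement $O(1/H)$ per unit of height.

For the first statement, the sight line passes through some booth $a$ and some slit $(a,j')$. It leans right, because the slit lies to the right of the booth. Its extension meets height $L_a$ at an abscissa $p_a+x$ with $-2\le x\le4$. If the observer is in the booth, then $x\le\delta$. If it is below the booth, the line passes through the top of the branch, so $x\le0$.

By (8) with $0\le v\le5$, the line reaches height $H$ within $25K$ of $b_{j'}$. Hence $j'=j$, and (8) gives $u\sigma\le K_a(x-e_{aj})$. In particular $x\ge1$, so the observer is in the booth and the inequality follows.

For the second statement, consider the lines from the observer through the two ends of the slit's bottom. They reach height $H$ at abscissa $b_j-K_a(\delta-e_{aj})$ and at an abscissa of at least $b_j+2K$. Both lean right and are nearly vertical. Every point in question therefore lies between them.

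The segment to such a point leaves the booth through its top and passes through the slit. Up to height $H/K$ its abscissa stays within $5\omega J<w$ of $p_a$, so it clears both cells. It then crosses the hall. At height $y$ its horizontal distance from $b_jy/H$ is at most $p^*+5+Ky/H$. For $y\ge H/100$ this is less than $40Ky/H$, so the rest of the segment lies in room $j$.

For the third statement, a sight line must enter the parallelogram through its mouth. Being nearly vertical, it then stays strictly to the right of the left side. ∎

**Lemma 4 (Travel times).** Within the base, a path between different booths has length at least $T^-$. A path from depth $\delta\ge0$ in a booth to abscissa $0$ has length at least $U+\delta$. From the floor point at depth $\delta$, there is a path of exactly this length to the origin.

*Proof.* A path between booths $a$ and $a'$ descends to the trunk and climbs again. Its length is at least $L_a+L_{a'}\ge T^-$.

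From $(p_a,L_a)$, reaching the bottom of the branch takes length at least $L_a$. Reaching abscissa $0$ takes at least $|p_a|$ more, for a total of $U$.

A path from depth $\delta$ enters the branch at some point $(p_a-\epsilon,L_a)$ after length at least $\delta+\epsilon$. By the triangle inequality it needs at least $U-\epsilon$ more. Equality holds for the path along the floor to $(p_a,L_a)$, down to $(p_a,0)$, and on to the origin. ∎

## V. Evasion Winning

This section shows that the evader defeats every search path that does not yield a schedule.

### A. Unseen attacks

**Definition 5 (Attack).** In the *attack* $(j,\tau)$, the evader runs right along height $H$ at full speed and reaches $(b_j,H)$ at time $\tau$. It then follows the left side of exit $j$ to the goal at full speed.

This attack is *available* for every $\tau\ge\ell_j+1$: the evader waits on the left side of the hideout and emerges at $(h_j,H)$ at time $\tau-\ell_j$. It is also available if $(b_j-u\tau,H)$ is a wall start.

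The next lemma is a shortest-path race argument of the kind used for evasion winning in [1].

**Lemma 5 (An unseen attack wins).** Suppose that, during $[0,\tau]$, a search path stays in the base and does not see an available attack $(j,\tau)$. Suppose also that it is outside room $j$ at time $t_1=\tau+H/10$. Then the attack reaches the goal uncaptured, whatever the continuation rule.

*Proof.* The pursuer stays below height $H/2$ until $t_1$. By Lemma 3(3) it has not yet seen the evader, so it is still following the search path.

The evader reaches the goal at $\boldsymbol\gamma=(b_j-\Lambda,H+\Lambda)$ at time $\tau+\alpha\lambda$. If it were captured, $P$ could move to the evader's position and follow the rest of its route. By (7) and $r\le1$, it would reach $\boldsymbol\gamma$ by time

$$\tau+\lambda+H+5\alpha K+1.\tag{9}$$

Consider the exit through which this pursuer path first reaches the goal. If it is exit $j$, the path must enter room $j$ from below after $t_1$. It then arrives no earlier than $t_1+0.99H+\lambda-1$.

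If it is another exit, the top of that exit is at distance at least $\omega K-1$ from $\boldsymbol\gamma$. The path then arrives no earlier than

$$\tau+(H-R)+(\lambda-1)+(\omega K-1).$$

Both times exceed (9), which is a contradiction. ∎

**Lemma 6 (Covering condition).** The search path of a winning strategy stays in the base forever. For every available attack $(j,\tau)$, there is a time $t\ge0$ at which $P$ is in a booth $a\notin N_j$, at a depth $\delta$ such that

$$0\le\tau-t\le\min\{\ell_j,\ G_a(\delta-e_{aj})\}.\tag{10}$$

*Proof.* Suppose the path first reaches height $R$ at time $t_0$. It has spent the preceding $R-U\ge2qT$ units of time in one booth. At least two phase threats $j$ have this booth in their blind sets. Their attacks $(j,t_0)$ are available and, by Lemma 3, unseen through time $t_0$.

At time $t_0+H/10$ the path lies in at most one of the corresponding rooms. Lemma 5 then gives a winning attack, a contradiction. Hence the path stays in the base.

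By Lemma 5, it must now see each available attack by time $\tau$. Parts 1 and 3 of Lemma 3 give (10). ∎

### B. From winning strategies to schedules

A *look* is a time at which $P$ is in a booth at depth at least $1$. A *visit* is a maximal succession of looks in the same booth. Every time $t$ in (10) is a look.

**Theorem 1 (Necessary condition for pursuit winning).** Assume (5), and suppose a strategy wins against $S(\theta)$. Its search path makes infinitely many visits. Let $a_n$ be the booth of visit $n$, and let $3+z_n/2$ be its greatest depth. Then $(a_n,z_n)_{n\ge1}$ is a schedule for $\theta$.

*Proof.* By Lemma 4, successive visits are at least $T^-$ apart, and the first begins after time $U\ge T^-/2$. Lemma 6 forces looks of every phase at arbitrarily late times, so there are infinitely many visits. Clearly $z_n\ge-4$. Let $f_n$ be the first look of visit $n$.

*Step 1: No $k_j+1$ consecutive visits lie in $N_j$.* Suppose visits $n,\dots,n+k_j$ do. Let $t'$ be the last look of visit $n-1$, or $0$ if $n=1$. After $t'$, the next look outside $N_j$ occurs no earlier than

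$$t'+(k_j+\tfrac32)T^->t'+\ell_j+1,$$

where we used (4). The attack $(j,t'+\ell_j+1)$ then violates Lemma 6.

*Step 2: The visits form a walk from $a^*$.* For $0\le k\le q-1$, the wall start of the threat of phase $k+1$ forces a look of that phase by time $d_k$. By (4), $d_k<U+(k+1)T^-$, so this look belongs to one of the first $k+1$ visits. By induction, the first $q$ visits have phases $1,\dots,q$ in order, and

$$f_{k+1}\le d_k.\tag{11}$$

The start threat similarly forces $a_1=a^*$.

By Step 1, every $q$ consecutive visits include every phase. Hence $a_n$ has phase $n\bmod q$ for all $n$. Step 1 for the pair threats shows that each $a_n\to a_{n+1}$ is an arc.

*Step 3: The constraints (2).* Successive visits lie on opposite sides of abscissa $0$. Lemma 4 gives

$$f_{k+1}\ge kT+U+1+z_1+\dots+z_k.\tag{12}$$

Together with (11), this proves (2).

*Step 4: The rules (1).* For a look at time $t$ and depth $\delta$ during visit $n$, Lemma 4 also gives

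$$f_{n+k+1}-t\ge\delta-5+(k+1)T+z_{n+1}+\dots+z_{n+k}.\tag{13}$$

Let $j$ be the threat of a rule $(a,k,c)$ with $a=a_n$. Take $\tau=f_{n+k+1}-\epsilon$ for small $\epsilon>0$. This attack is available, because $f_{n+k+1}\ge(k+\tfrac32)T^->\ell_j+1$.

The look supplied by (10) precedes visit $n+k+1$. It cannot belong to visits $n+1,\dots,n+k$, which lie in $N_j$. It cannot precede visit $n$, because $(k+2)T^-> \ell_j+1$. It therefore belongs to visit $n$, and (10) and (13) give

$$(G_a-1)\delta-G_ae_{aj}\ge(k+1)T-5+z_{n+1}+\dots+z_{n+k}-\epsilon.$$

Now use $\delta\le3+z_n/2$, $G_a-1=2g(a)$ and (6). The left side is at most

$$g(a)z_n+(k+1)T-5-c.$$

Letting $\epsilon\to0$ proves (1). ∎

## VI. Pursuit Winning

We now turn a regular schedule into a winning strategy. The pursuer patrols according to the schedule and gives chase if it sees the evader.

### A. Patrol strategy

At step $n$, the *patrol path* goes from the origin to the floor point at depth $3+z_n/2$ in booth $a_n$ and returns. It follows the route of Lemma 4 at full speed. Along this path (12) is an equality, and so is (13) when $t$ is a turning time. Successive turning times are at most $T+1$ apart, and the first is at most $T+1$.

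**Lemma 7 (Detection).** Suppose $P$ follows the patrol path of a regular schedule for $\theta$. An evader starting at a point of $S(\theta)$ associated with threat $j$ stays in the union of $Q_j$ and hideout $j$ until it is first seen.

*Proof.* Call a time a *reset* if it is $0$, or if it is the turning time of a visit to a booth $a\notin N_j$ that is not the owner of $j$. At such a turning time the depth is at least $5/2$ and $e_{aj}=1$. By Lemma 3(2), $P$ then sees all of $Q_j$, so an unseen evader is in the hideout.

Successive resets are at most $q(T+1)$ apart. Since $K\ge100qT$, between resets the evader can leave the stated set only through the exit mouth.

Fix a reset $t_0$, and suppose the next one occurs in visit $m$. From $f_m$ until that reset, $P$ sees the whole exit mouth, by Lemma 3(2). It suffices to show that an unseen evader cannot reach the mouth before $f_m$.

*Case 1: $t_0=0$ and the evader is at a wall start.* For the threat of phase $k+1$, we have $m=k+1$, and the evader needs time at least $d_k$. By (2) and equality in (12), $d_k\ge f_m$. For the start threat, $m=1$ and $d_0=f_1$.

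*Case 2: The evader is in the hideout at $t_0$, and no owner is visited between the resets.* By the definition of the blind sets, at most $k_j$ visits lie between the two resets. By (4),

$$f_m-t_0\le(k_j+1)(T+1)<\ell_j-\alpha.$$

The mouths are at distance $u\ell_j-1$, so the evader needs time at least $\ell_j-\alpha$.

*Case 3: The owner $a$ is visited between the resets.* Let its rule be $(a,k,c)$. Since $k\le q-2$, this visit $n$ is the first one after $t_0$, and $m=n+k+1$. Its turning time $t$ is at most $t_0+T+1$, which is too early for the evader to reach the exit mouth.

If the evader is in the hideout at time $t$, the estimate of Case 2 applies from $t$. Otherwise put $\delta=3+z_n/2$. By Lemma 3(2), the unseen evader has abscissa less than $b_j-K_a(\delta-e_{aj})$. To reach the exit mouth it needs more time than

$$G_a(\delta-e_{aj})=(k+1)T-2-c+g(a)z_n+\tfrac12z_n.$$

By (1) and equality in (13), this quantity is at least $f_m-t$. ∎

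### B. Capture after detection

We use a version of the radial strategy from the lion-and-man problem [19].

**Lemma 8 (Radial pursuit).** Let $D\subset\Omega_{\rm free}$ be star-shaped about $\boldsymbol\kappa$, with $P$ at $\boldsymbol\kappa$ and $E$ in $D$. As long as $E$ stays in $D$, the pursuer can keep it in sight and ensure the following. Whenever $\|\mathbf x_E-\boldsymbol\kappa\|\le\rho$, point capture occurs within further time $\rho/(1-u)$. During that time $E$ stays within distance $\rho/(1-u)$ of $\boldsymbol\kappa$.

*Proof.* Starting from $s=0$, and until $s=1$, set

$$\mathbf x_P=\boldsymbol\kappa+s(\mathbf x_E-\boldsymbol\kappa),\qquad \dot s=\frac{1-us}{\|\mathbf x_E-\boldsymbol\kappa\|}.$$

The pursuer sees the evader, and its speed is at most $(1-us)+su=1$. The solution satisfies

$$1-us=\exp\Big(-u\int\frac{dt}{\|\mathbf x_E-\boldsymbol\kappa\|}\Big).$$

The integral would diverge if $E$ reached $\boldsymbol\kappa$, so $s$ reaches $1$ first.

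At time $t$ after the given instant, the distance is at most $\rho+ut$. Hence $1-us\le\rho/(\rho+ut)$. The right side equals $1-u$ at $t=\rho/(1-u)$, and then $\rho+ut=\rho/(1-u)$. ∎

**Theorem 2 (Sufficient condition for pursuit winning).** Assume (5). If $\theta$ has a regular schedule, then $P$ has a winning strategy against $S(\theta)$, even with point capture.

*Proof.* Use the patrol path as the search path. If $E$ is never seen, Lemma 7 shows that it never reaches the goal. Otherwise it is first seen in $Q_j$ or hideout $j$ for some $j$, which $P$ then knows.

Let $D$ be the union of room $j$, hideout $j$ and exit $j$. The lines containing the left sides of the hideout and the exit meet at

$$\boldsymbol\kappa=(b_j+u\ell_j,\ H-u\ell_j)\in Q_j.$$

Hence $D$ is star-shaped about $\boldsymbol\kappa$. It can be left only through the bottom of the room or the top of the exit.

The pursuer goes to the floor point at depth $2$ of a booth with $e_{aj}=1$. By Lemma 3(2) it sees $\boldsymbol\kappa$ from there, and it heads straight for that point. The whole trip takes time at most $H+K$. During it, $E$ stays within

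$$\rho=uH+3K$$

of $\boldsymbol\kappa$. By (7), $\rho/(1-u)<\lambda$, whereas the top of the exit is at distance at least $\lambda$ from $\boldsymbol\kappa$. Put $C=200K/(1-u)$.

*Case 1: The players reach equal heights before $P$ reaches height $H-C$.* The evader starts near height $H$ and is slower than the pursuer, who climbs almost vertically. For large $H$, their first common height is therefore at least $H/3$. Both are then in the convex room, so $P$ sees $E$, at distance at most $80K$.

The pursuer starts radial pursuit about its current position. Capture follows within time $80K/(1-u)<C$, before $E$ can reach the top or bottom of the room.

*Case 2: The evader is higher until $P$ reaches height $H-C$.* The pursuer reaches $\boldsymbol\kappa$ within further time $2C$, when the evader's height is at least $H-3C$. It starts radial pursuit in $D$. By Lemma 8, $E$ stays within $\rho/(1-u)$ of $\boldsymbol\kappa$, so it cannot reach the top of the exit.

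If $E$ is ever in the room during this pursuit, then at the first such time it is within $4C$ of $\boldsymbol\kappa$. Lemma 8 keeps it within $4C/(1-u)$ from then on. For large $H$, it therefore cannot reach the bottom of the room. Thus $E$ stays in $D$ and is captured outside the goal. ∎

## VII. Undecidability and Noncomputable Strategies

**Theorem 3 (Undecidable winning region).** Let $\alpha>1$ be rational and let $r\ge0$. There exist a fixed environment with rational vertices and a convex goal, a fixed pursuer position, and finite sets $S_\eta$ indexed by $\eta\in\mathbb Q\cap[0,1]$, such that:

1. two points of $S_\eta$ depend affinely on $\eta$ with rational coefficients, and the other points are fixed and rational;
2. the set of $\eta$ for which one pursuer with line-of-sight sensing wins against one evader starting in $S_\eta$ is not recursively enumerable.

In particular, pursuit winning is undecidable.

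*Proof.* Apply Lemma 2 to the machine of Lemma 1(1). The constant $T$ depends only on the skeleton and $\alpha$. We can therefore fix $B$ so large that gains in $\{B-1,B\}$ satisfy the first two conditions of (5).

Build the environment of Section IV and put $S_\eta=S(\theta(\eta))$. Only $d_{15}$ and $d_{17}$ depend on $\eta$. If $r>1$, enlarge the whole construction by the factor $\lceil r\rceil$. This rescales time and reduces the game to one with capture radius at most $1$.

Given an eventually zero stream $\zeta$, compute $\eta=\sum_n\zeta_nB^{-n}$. If $\zeta$ has a run, Lemma 2(1) and Theorem 2 give a winning strategy. Conversely, a winning strategy gives a schedule by Theorem 1. By Lemma 2(2) and uniqueness of expansions, that schedule spells out a run with external stream $\zeta$. Lemma 1(1) completes the proof. ∎

**Remark 2.** Consider any sound method for proving pursuit winning whose certificates can be checked by an algorithm. The parameters it certifies form a recursively enumerable set. By Theorem 3, the method misses infinitely many winning parameters in this one environment, whatever its running time.

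**Theorem 4 (Winning without a computable strategy).** For every rational $\alpha>1$ and every $r\ge0$, there is an instance with line-of-sight sensing, rational coordinates, a convex goal and a finite starting set in which the pursuer wins, but no winning strategy has a computable search path.

*Proof.* Use the machine of Lemma 1(2) and the input $\theta^\circ$, and choose $B$ and the scale as above. We work in the units before scaling. The machine has a run, so $P$ wins by Lemma 2(1) and Theorem 2.

Suppose some winning strategy has a computable search path. By Theorem 1 and Lemma 2(2), its visits spell out a run, and each visit reaches depth at least $5/2$.

Approximate the path to within $1/10$ at all times that are multiples of $1/10$. Record $a$ whenever the approximation is within $1/10$ of the part of booth $a$ with depth at least $2$. Every visit produces a record. Since the path stays in the base, every record comes from a look in the recorded booth.

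Deleting consecutive repetitions therefore computes $a_1,a_2,\dots$, and hence a run. This contradicts Lemma 1(2). ∎

**Corollary 1 (Guarding by detection).** Theorems 3 and 4 also hold when the pursuer wins by seeing the evader before it enters the goal, with no capture required.

*Proof.* Use the same construction with $\Lambda=2$ in place of (7). An attack that is unseen through time $\tau$ now reaches the goal within further time $3\alpha$. It remains unseen by Lemma 3(3). This replaces Lemma 5, and the proofs of Lemma 6 and Theorem 1 are unchanged. Lemma 7 replaces Theorem 2. ∎

## VIII. Conclusion

When obstacles block sight and the evader's starting point is uncertain, the winning region of a reach-avoid game need not be computable. This happens with one faster pursuer, one evader, a convex goal and a fixed rational polygon. Even when the pursuer is known to win, every winning patrol may be noncomputable. General algorithms for this sensing model must therefore leave some winning instances uncertified or relax the question.

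The construction uses exact timing, holes in the free space and more than one possible evader start. It does not settle the full-information game of [1], the case of a known starting point, or the case of simply connected free space. It also leaves open whether a fixed relative margin in speed makes the line-of-sight game decidable.

## References

[1] R. Yan, S. Mi, X. Duan, J. Chen, and X. Ji. Pursuit winning strategies for reach-avoid games with polygonal obstacles. arXiv:2403.06202, 2024.

[2] R. Isaacs. *Differential Games*. Wiley, 1965.

[3] S. Ivanov and E. Koshkin. Discrete-time optimal pursuit in reach-avoid games. arXiv:2612.07371, 2026.

[4] T. Zhao and Z. Ji. Helly numbers of reach-avoid games. arXiv:2612.25999, 2026.

[5] M. Chen, Z. Zhou, and C. J. Tomlin. Multiplayer reach-avoid games via pairwise outcomes. *IEEE Transactions on Automatic Control*, 62, 2017.

[6] D. W. Oyler, P. T. Kabamba, and A. R. Girard. Pursuit–evasion games in the presence of obstacles. *Automatica*, 65, 2016.

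[7] W. Huang, L. Liang, N. Xu, and F. Deng. Dominance regions of pursuit-evasion games in non-anticipative information patterns. arXiv:2502.02932, 2025.

[8] I. Suzuki and M. Yamashita. Searching for a mobile intruder in a polygonal region. *SIAM Journal on Computing*, 21, 1992.

[9] L. J. Guibas, J.-C. Latombe, S. M. LaValle, D. Lin, and R. Motwani. A visibility-based pursuit-evasion problem. *International Journal of Computational Geometry and Applications*, 9, 1999.

[10] B. Tovar and S. M. LaValle. Visibility-based pursuit-evasion with bounded speed. *International Journal of Robotics Research*, 27, 2008.

[11] J. H. Reif and S. R. Tate. Continuous alternation: The complexity of pursuit in continuous domains. *Algorithmica*, 10, 1993.

[12] G. Ibragimov, B. Khoussainov, and A. Pauly. Computability aspects of differential games in Euclidian spaces. arXiv:1903.00688, 2019.

[13] H.-M. Ho and J. Ouaknine. The cyclic-routing UAV problem is PSPACE-complete. In *FoSSaCS*, 2015.

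[14] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57, 1998.

[15] E. L. Post. A variant of a recursively unsolvable problem. *Bulletin of the American Mathematical Society*, 52, 1946.

[16] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[17] T. Neary and D. Woods. P-completeness of cellular automaton Rule 110. In *ICALP*, 2006.

[18] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[19] J. E. Littlewood. *A Mathematician's Miscellany*. Methuen, 1953.
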